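\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loss}{\mathcal E}
\newcommand{\der}{\mathscr D}
\newcommand{\nul}{\mathscr N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}

\title{Sharp width thresholds for gradient descent in the\\
training of artificial neural networks with many\\
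outputs and piecewise affine activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for gradient descent in the overparameterized regime rest on the invertibility of a random Gram matrix. For a shallow network with $D$ outputs and frozen Gaussian output weights, we ask how many hidden neurons each output costs. We answer this for every piecewise affine activation and all nonzero training inputs. The Gram matrix passes from singular to invertible at width $D/\beta$, where $\beta$ is a minimum over subspaces of the kind that governs Brascamp--Lieb inequalities. The transition is sharp, uniformly in the data, once $D$ is large compared with the logarithm of the sample size. For fixed inputs, a second constant of the same form is the sharp threshold for gradient descent on the centered network to converge at a linear rate independent of $D$. At such widths a single activation change can move the Gram matrix by a constant in spectral norm, so the usual perturbation argument does not apply. For the uncentered network we obtain convergence at a width of the optimal order $D$, with exponentially small failure probability.
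\end{abstract}

\begin{center}
overparameterization, multidimensional output, Gram matrix, Brascamp--Lieb inequality
\end{center}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are often asked to produce long vectors, such as images or scores for thousands of classes. The number $D$ of outputs is then comparable to the width of the network. Convergence theory for gradient descent (GD) mostly covers a different situation, in which the width is so much larger than $D$ that the outputs are trained almost independently.

This theory goes back to the neural tangent kernel of Jacot et al.~\cite{JGH} and to Du et al.~\cite{DZPS}. For scalar output there are good bounds on the width at which the associated Gram matrix is well conditioned (cf., e.g., \cite{KMM,MZ,NMM,OS}), and there are limit theorems for its spectrum when the number of outputs is fixed (cf.\ Fan \& Wang~\cite{FW}). Jentzen \& Kr\"oger~\cite{JK} treat shallow ANNs with piecewise affine activation, biases, and $D$ outputs with frozen Gaussian output weights. They compare the Gram matrix with its mean, which consists of $D$ identical blocks, and they require a width of order at least $D^6$. The best dependence on $D$ that we know of for frozen output weights is due to Allen-Zhu et al.~\cite{ALS} and Zou \& Gu~\cite{ZG}. For the rectified linear unit (ReLU) they require a width that is linear in $D$ up to logarithmic factors and a large polynomial in the sample size and the inverse separation of the inputs. These conditions are sufficient, and they do not locate a threshold.

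We ask for the exact number of hidden neurons per output in the model of \cite{JK}. Counting parameters gives the wrong answer in general, and the smallest eigenvalue of the mean Gram matrix does not determine it either. The following theorem summarizes our main results.

\begin{theorem}\label{thm:intro}
Let $d,m\ge2$, let $x_1,\dots,x_m\in\R^d$ be pairwise linearly independent, let $\sigma\in C(\R,\R)$ be piecewise affine and not affine, and let $\sigma'$ be its left derivative. For $w\in\R^d$ let $B(w)\in\R^{(d+1)\times m}$ have the columns $\sigma'(\ip{w}{x_i})(x_i,1)$. With $w\sim N(0,\frac2dI_d)$, $\one=(1,\dots,1)\in\R^m$, and $V$ ranging over linear subspaces, let
\begin{equation}\label{eq:beta}
\beta=\min_{\{0\}\ne V\subseteq\R^m}\frac{\E[\dim B(w)V]}{\dim V},
\qquad
\beta_0=\min_{\{0\}\ne V\subseteq\one^\perp}\frac{\E[\dim B(w)V]}{\dim V}.
\end{equation}
For $n,D\in\N$ let $w_k\sim N(0,\frac2dI_d)$ and $a_k\sim N(0,\frac2nI_D)$, $k\le n$, be independent. For $\theta=(\theta_1,\dots,\theta_n,b)\in(\R^{d+1})^n\times\R^D$ and labels $y_1,\dots,y_m\in\R^D$ let
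\[
f_\theta(x)=b+\sum_{k=1}^n\sigma\bigl(\ip{\theta_k}{(x,1)}\bigr)a_k,
\qquad
\loss(\theta)=\frac1m\sum_{i=1}^m|f_\theta(x_i)-y_i|^2 .
\]
Let $\theta(t)$, $t\in\N_0$, be the GD iterates for $\loss$ with learning rate $\gamma>0$, computed with $\sigma'$ and started at $\theta_k(0)=(w_k,0)$, $b(0)=0$, and let
\[
\mathcal G=\sum_{k=1}^n\bigl(B(w_k)^\top B(w_k)\bigr)\otimes\bigl(a_ka_k^\top\bigr)\in\R^{(mD)\times(mD)} .
\]
Then $0<\beta\le\beta_0\le1$, and for every $\eps\in(0,1)$ there exists $\Lambda\in(0,1)$ such that the following hold for all $n,D\in\N$.
\begin{enumerate}[(i)]
\item We have
\begin{align*}
\P(\mathcal G\text{ is singular})&\le mD\exp\bigl(-(\sqrt{\beta n}-\sqrt D)^2\bigr)&&\text{if }\beta n\ge D,\\
\P(\mathcal G\text{ is invertible})&\le\exp\bigl(-(\sqrt{\beta n}-\sqrt D)^2\bigr)&&\text{if }\beta n\le D.
\end{align*}
\item If $\beta_0n\ge(1+\eps)D$, then with probability at least $1-\Lambda^{-1}e^{-\Lambda n}$ it holds for all $\gamma\le\Lambda$, all labels with $\loss(\theta(0))\le\Lambda n$, and all $t\in\N_0$ that
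\[
\loss(\theta(t))\le2e^{-\Lambda\gamma t}\loss(\theta(0)).
\]
\item If $\beta_0n\le(1-\eps)D$, $D\ge m$, and $y_i-f_{\theta(0)}(x_i)$ is the $i$-th unit vector for every $i$, then with probability at least $1-\Lambda^{-1}e^{-\Lambda D}$ it holds that $\loss(\theta)\ge\Lambda$ whenever $|\theta-\theta(0)|\le\Lambda\sqrt D$, and that for all $\gamma$ and $t$
\[
\loss(\theta(t))<\Lambda\quad\Longrightarrow\quad
\gamma\textstyle\sum_{s<t}\sqrt{\loss(\theta(s))}\ge\Lambda\sqrt n .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows from Lemma~\ref{lem:positive} and Theorems~\ref{thm:rank}, \ref{thm:above}, and~\ref{thm:below}. We now comment on its objects and hypotheses.

The matrix $\mathcal G$ is the stochastic Gram matrix at initialization from \cite{JK}, and $n$ is the width. The constant $\beta$ has a simple meaning. Consider residuals which lie, for each output, in a subspace $V\subseteq\R^m$. They form a space of dimension $D\dim V$, and neuron $k$ can act on only $\dim B(w_k)V$ of these dimensions. Hence about $D/\beta$ neurons are necessary. Item~(i) says that this is the only obstruction up to lower order terms: the width
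\[
n\ge\beta^{-1}\bigl(\sqrt D+\sqrt{\ln(mD/p)}\bigr)^2
\]
gives invertibility with probability at least $1-p$. No further constant enters, so the data may vary with $D$. For fixed inputs and $\beta n\ge(1+\eps)D$, the smallest eigenvalue of $\mathcal G$ is also bounded away from zero with high probability (Proposition~\ref{prop:eigen}). The constant $\beta_0$ appears for GD because the output bias takes care of the direction $\one$.

For ReLU the thresholds can often be computed (Proposition~\ref{prop:relu} and Corollary~\ref{cor:random}). If the inputs are affinely independent, then $\mathcal G$ becomes invertible at width $2D$, however large $d$ is and however close the inputs are. If they are orthogonal, then the threshold for GD is
\[
\frac{D}{\beta_0}=\frac{m-1}{m/2-2^{-m}}\,D ,
\]
which is $4D/3$ for two inputs. For uniformly random inputs with $d\ll m\ll d^2$ and $\ln m\ll D$, the matrix $\mathcal G$ becomes invertible when the number $n(d+1)$ of hidden parameters reaches $(1+o(1))mD$.

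Items (ii) and (iii) are best read as statements on the centered network $f_\theta-f_{\theta(0)}$, a standard device (cf.\ Chizat et al.~\cite{COB}). Train it on distinct one-hot labels, so that the initial risk is $1$. Above the width $D/\beta_0$, GD reaches any given accuracy in a number of steps independent of $D$. Below this width, it needs at least of order $\sqrt n/\gamma$ steps to bring the risk under $\Lambda$, provided that the risk stays bounded on the way.

For the uncentered network and labels with bounded entries, the initial risk is of order $D$. Item~(ii) then gives convergence for $n\ge CD$, which is the optimal order (Corollary~\ref{cor:uncentered}). We do not determine the best $C$, but we show that it can exceed $1/\beta_0$ (Proposition~\ref{prop:example}). The constants $\Lambda$ and $C$ depend on the inputs through compactness arguments and are not explicit.

Pairwise linear independence is used only to ensure $\beta>0$. Pairwise distinctness, which is assumed in \cite{JK}, is not enough for this or for positivity of the mean Gram matrix. Indeed, for ReLU and three inputs on one ray, $B(w)$ is either zero or a fixed matrix of rank two (cf.\ also Holzm\"uller \& Steinwart~\cite{HS}).

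The proofs have three main steps, each with a precedent in another field.
First, we replace the neurons one at a time by idealized neurons which act on all $m$ samples with probability $\beta$ and on none otherwise. This is a linear-algebraic version of the comparison with erasure channels in information theory (cf.\ Polyanskiy \& Wu~\cite{PW}). Its case $D=1$ resembles Karger's sampling theorem for matroids~\cite{Ka}, and subspace obstructions to the rank of tensor blow-ups are familiar from noncommutative rank (cf.\ Fortin \& Reutenauer~\cite{FR}).
Second, we turn \eqref{eq:beta} into a determinant inequality by an argument of Bennett et al.~\cite{BCCT}. A Gaussian integral then gives an eigenvalue bound which survives the deletion of any small fraction of the neurons.
Third, we control the neurons that cross a kink. One crossing changes the Gram matrix by a term of norm comparable to $|a_k|^2\approx2D/n$, so these neurons are not a small perturbation. We show instead that over a block of steps they can hardly increase the risk. Here we use the nonsmooth chain rule along Lipschitz curves (cf.\ Davis et al.~\cite{DDKL} and Bolte \& Pauwels~\cite{BP}).

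Section~\ref{sec:framework} fixes the framework and studies the constants in \eqref{eq:beta}. Section~\ref{sec:gram} treats the rank and the smallest eigenvalue of the Gram matrix. Section~\ref{sec:error} contains the error analysis for GD.

\section{Mathematical framework for gradient descent (GD) with many outputs}\label{sec:framework}

Setting~\ref{setting} restates the GD process of \cite{JK}, with Kaiming initialization, in matrix form. It is in force for the rest of the article. We then bound the threshold constants in general (Lemma~\ref{lem:positive}) and evaluate them for ReLU (Proposition~\ref{prop:relu}).

\subsection{Description of GD processes and Gram matrices}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\op{\cdot}$ for the spectral norm.

\begin{setting}\label{setting}
Let $d,n,D\in\N$, $m\ge2$, and $x_1,\dots,x_m\in\R^d\setminus\{0\}$, and let $Z\in\R^{(d+1)\times m}$ have the columns $(x_i,1)$. Let $\mathcal K\subseteq\R$ be finite, let $\sigma\in C(\R,\R)$ be affine on each component of $\R\setminus\mathcal K$, extend $\sigma'$ to $\mathcal K$ by arbitrary real values, and let $\ell=\sup|\sigma'|$. For $u\in\R^m$ let $\sigma(u)=(\sigma(u_i))_i$ and $\der(u)=\diag(\sigma'(u_i))$.

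Let $w,w_1,\dots,w_n\sim N(0,\frac2dI_d)$ and $a_1,\dots,a_n\sim N(0,\frac2nI_D)$ be independent, and let
\[
A=(a_1,\dots,a_n),\qquad B(w)=Z\der(Z^\top(w,0)),\qquad B=B(w),\qquad B_k=B(w_k).
\]
For subspaces $V,E\subseteq\R^m$ with $E\neq\{0\}$ let
\[
\varrho(V)=\E[\dim BV],\qquad
\beta(E)=\min_{\{0\}\ne V\subseteq E}\frac{\varrho(V)}{\dim V},
\]
let $E^D$ be the space of all $U\in\R^{m\times D}$ with columns in $E$, and let
\[
\nul_E=\{U\in E^D\colon B_kUa_k=0\text{ for all }k\le n\}.
\]
Let $Y\in\R^{m\times D}$, $\gamma>0$, and $\eta=2\gamma/m$. For $\theta=(\theta_1,\dots,\theta_n,b)\in(\R^{d+1})^n\times\R^D$ let
\[
F(\theta)=\one b^\top+\sum_{k=1}^n\sigma(Z^\top\theta_k)a_k^\top,\qquad
\loss(\theta)=\tfrac1m\|F(\theta)-Y\|^2 .
\]
Let $\theta_k(0)=(w_k,0)$, $b(0)=0$, $R(t)=F(\theta(t))-Y$, and
\begin{equation}\label{eq:gd}
\theta_k(t+1)=\theta_k(t)-\eta Z\der(Z^\top\theta_k(t))R(t)a_k,\qquad
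b(t+1)=b(t)-\eta R(t)^\top\one .
\end{equation}
For $\rho>0$ call neuron $k$ \emph{$\rho$-close} if $|\ip{w_k}{x_i}-\kappa|\le\rho$ for some $i\le m$ and $\kappa\in\mathcal K$.
\end{setting}

The matrix $B$ takes finitely many values. Hence so does $\varrho$, and the minimum defining $\beta(E)$ is attained. The Gram matrix $\mathcal G$ acts on $\R^{m\times D}$ with
\[
\ip{U}{\mathcal GU}=\textstyle\sum_k|B_kUa_k|^2,
\]
so its kernel is $\nul_{\R^m}$. Since the inputs are nonzero, the probability that a neuron is $\rho$-close tends to zero with $\rho$. We will also use that a $p\times q$ matrix $M$ with independent standard normal entries satisfies (cf.\ \cite[Theorem~II.13]{DS})
\begin{equation}\label{eq:gauss}
\P\bigl(\op{M}>\sqrt p+\sqrt q+x\bigr)\le e^{-x^2/2}\qquad\text{for all }x\ge0.
\end{equation}

\subsection{Properties of the threshold constants}

\begin{lemma}\label{lem:leverage}
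Let $M$ be a bounded random matrix with $m$ columns such that $K=\E[M^\top M]$ is positive definite and $M^\top M\preceq hK$ almost surely for some $h>0$. Then $\E[\dim MV]\ge h^{-1}\dim V$ for every subspace $V\subseteq\R^m$.
\end{lemma}

\begin{proof}
Let the columns of $P$ form a basis of $V$ with $P^\top KP=I$. Then $\op{MP}^2\le h$, so that $\dim MV\ge h^{-1}\|MP\|^2$. Moreover, $\E\|MP\|^2=\dim V$.
\end{proof}

\begin{lemma}\label{lem:positive}
For every subspace $E\ne\{0\}$ we have $\beta(\R^m)\le\beta(E)\le\min\{1,(d+1)/\dim E\}$. If $\sigma$ is not affine and the inputs are pairwise linearly independent, then
\[
\beta(\R^m)\ge\frac{\lambda_{\min}(\E[B^\top B])}{\ell^2\op{Z}^2}>0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from the definition and $\dim BE\le\min\{\dim E,d+1\}$. For the second, suppose that $B(w)v=0$ for almost all $w$. Fix $i$ and a point $\kappa\in\mathcal K$ where the slope of $\sigma$ changes. The hyperplane $\{\ip{w}{x_i}=\kappa\}$ contains a point that lies on no other hyperplane $\{\ip{w}{x_j}=\kappa'\}$ with $\kappa'\in\mathcal K$. Near this point $B(w)v$ jumps by a nonzero multiple of $v_i(x_i,1)$, so $v_i=0$. Thus $\E[B^\top B]$ is positive definite, and Lemma~\ref{lem:leverage} applies because $\op{B}\le\ell\op{Z}$.
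\end{proof}

\begin{prop}\label{prop:relu}
Let $\sigma(u)=\max\{u,0\}$.
\begin{enumerate}[(i)]
\item If the inputs are affinely independent, then $\beta(\R^m)=\frac12$.
\item If the inputs are orthogonal, then $\beta(\one^\perp)=(m/2-2^{-m})/(m-1)$.
\item Let $\Sigma_{ij}=\ip{x_i}{x_j}/(|x_i||x_j|)$, and suppose that the entrywise square $\Sigma\circ\Sigma$ has smallest eigenvalue $\mu>0$. Then
\[
\frac m{d+1}\le\frac1{\beta(\R^m)}\le1+\frac{\op{\Sigma}}{\mu}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $P_w$ be the projection onto the coordinates $i$ with $\ip{w}{x_i}>0$. Almost surely $B=ZP_w$ and $P_w+P_{-w}=I$.

In (i) and (ii) the matrix $Z$ is injective, so $\varrho(V)=\E[\dim P_wV]$. Since $V\subseteq P_wV\oplus P_{-w}V$ and $w$ is symmetric, we get $\varrho(V)\ge\frac12\dim V$. A coordinate axis gives equality. This proves (i).

For (ii), note that $B(V\cap V')\subseteq BV\cap BV'$ implies
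\[
\varrho(V+V')+\varrho(V\cap V')\le\varrho(V)+\varrho(V').
\]
The function $\varrho(V)-\beta(\one^\perp)\dim V$ satisfies the same inequality and is nonnegative for $V\subseteq\one^\perp$. Its zeros are therefore closed under sums, and there is a largest one. The diagonal entries of $P_w$ are independent fair bits, so this largest zero is invariant under permutations of the coordinates. The only nonzero subspace of $\one^\perp$ with this property is $\one^\perp$. Finally, $\dim P_w\one^\perp=\min\{\operatorname{rank}P_w,m-1\}$ has mean $m/2-2^{-m}$.

In (iii) the first inequality is part of Lemma~\ref{lem:positive}. Let $X$ have the columns $x_i/|x_i|$, and let $M=XP_w$. The first $d$ rows of $B$ form $M\diag(|x_i|)$, so it suffices to apply Lemma~\ref{lem:leverage} to $M$. Write $2P_w=I+\diag(s_i)$ with signs $s_i$. Then $\E s_i=0$ and $\E[s_is_j]=\frac2\pi\arcsin\Sigma_{ij}$. The power series of $\frac2\pi\arcsin$ is odd and has nonnegative coefficients of sum one. Hence
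\[
(\Sigma_{ij}\E[s_is_j])_{i,j}=(\Sigma\circ\Sigma)\circ\Sigma'
\]
with a positive semidefinite matrix $\Sigma'$ of unit diagonal. By the Schur product theorem this matrix dominates $\mu I$. Therefore $4\E|Mv|^2\ge|Xv|^2+\mu|v|^2$, whereas
\[
4|Mv|^2\le\bigl(|Xv|+\op{\Sigma}^{1/2}|v|\bigr)^2
\le\bigl(1+\op{\Sigma}/\mu\bigr)\bigl(|Xv|^2+\mu|v|^2\bigr).\qedhere
\]
\end{proof}

\section{Analysis of ranks and eigenvalues of stochastic Gram matrices}\label{sec:gram}

In Subsection~\ref{sub:rank} we determine the dimension of $\nul_E$, with explicit bounds for all values of the parameters. In Subsection~\ref{sub:eigen} we fix the inputs and prove the eigenvalue bound needed for GD. Lemma~\ref{lem:chernoff} is a standard form of the Chernoff bound.

\subsection{Sharp thresholds for the rank}\label{sub:rank}

\begin{lemma}\label{lem:chernoff}
Let $X$ be a finite sum of independent $[0,1]$-valued random variables, let $\mu=\E X$, and let $x>0$. Then $\exp(-(\sqrt x-\sqrt\mu)^2)$ is an upper bound for $\P(X\ge x)$ if $x\ge\mu$, and for $\P(X\le x)$ if $x\le\mu$.
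\end{lemma}

\begin{proof}
We may assume $\mu>0$. Let $z=\sqrt{x/\mu}$. In both cases Markov's inequality gives the bound $z^{-x}\E z^X\le e^{x(1/z-1)}e^{\mu(z-1)}=e^{-(\sqrt x-\sqrt\mu)^2}$.
\end{proof}

\begin{lemma}\label{lem:replace}
For every subspace $E$ of dimension $r\ge1$ and every $p\in[0,1]$ we have
\[
\E[\dim\nul_E]\le r\,\E\bigl[(D-\Bin(n,p))_+\bigr]
+n\max_{V\subseteq E}\bigl(p\dim V-\varrho(V)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\chi_1,\dots,\chi_n$ be Bernoulli variables with mean $p$, independent of each other and of everything else. For $0\le j\le n$ let
\[
\nul^{j}=\{U\in E^D\colon\chi_kUa_k=0\text{ for }k\le j,\ B_kUa_k=0\text{ for }k>j\}.
\]
Fix $j\ge1$. The spaces $\nul^{j-1}$ and $\nul^j$ are defined by the same constraints except for the $j$-th. Let $\mathscr M\subseteq E^D$ be the space defined by the common constraints, and let $V=\{Ua_j\colon U\in\mathscr M\}\subseteq E$. The rank--nullity theorem gives
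\[
\dim\nul^{j-1}=\dim\mathscr M-\dim B_jV,\qquad
\dim\nul^{j}=\dim\mathscr M-\chi_j\dim V .
\]
The random subspace $V$ is independent of $(B_j,\chi_j)$. Consequently,
\[
\E[\dim\nul^{j-1}]-\E[\dim\nul^j]=\E[p\dim V-\varrho(V)].
\]
Now sum over $j$. We have $\nul^0=\nul_E$. Since any $D$ or fewer of the $a_k$ are almost surely linearly independent, we also have $\dim\nul^n=r(D-\sum_k\chi_k)_+$ almost surely.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $E$ be a subspace of dimension $r\ge1$, let $\beta=\beta(E)$, and let
\[
\Xi=\max_{V\subseteq E}\bigl(D\dim V-n\varrho(V)\bigr).
\]
Then
\begin{enumerate}[(i)]
\item $\Xi\le\E[\dim\nul_E]\le\Xi+\frac r2\sqrt D$,
\item $\E[\dim\nul_E]\le r\,\E[(D-\Bin(n,\beta))_+]$,
\item $\P(\nul_E\ne\{0\})\le rD\exp(-(\sqrt{\beta n}-\sqrt D)^2)$ if $\beta n\ge D$, and
\item $\P(\nul_E=\{0\})\le\exp(-(\sqrt{\beta n}-\sqrt D)^2)$ if $\beta n\le D$.
\end{enumerate}
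\end{theorem}

\begin{proof}
For $V\subseteq E$ the map $U\mapsto(B_kUa_k)_k$ sends $V^D$ into $\prod_kB_kV$. Hence
\begin{equation}\label{eq:count}
\dim\nul_E\ge D\dim V-\sum_{k=1}^n\dim B_kV .
\end{equation}
Taking expectations gives the lower bound in (i). If $n\ge D$, the upper bound is Lemma~\ref{lem:replace} with $p=D/n$, because then
\[
\E[(D-\Bin(n,p))_+]=\tfrac12\E|D-\Bin(n,p)|\le\tfrac12\sqrt D .
\]
If $n<D$, take $p=1$. The quantity $\dim V-\varrho(V)=\E[\dim(V\cap\ker B)]$ is largest for $V=E$, so the lemma gives the bound $Dr-n\varrho(E)\le\Xi$.

Item (ii) is Lemma~\ref{lem:replace} with $p=\beta$. It implies $\P(\nul_E\ne\{0\})\le rD\,\P(\Bin(n,\beta)\le D)$, and Lemma~\ref{lem:chernoff} yields (iii).

For (iv) let $V$ attain $\beta(E)$. The variables $\dim B_kV/\dim V$ are independent, lie in $[0,1]$, and have mean $\beta$. If $\nul_E=\{0\}$, their sum is at least $D$ by \eqref{eq:count}. Now apply Lemma~\ref{lem:chernoff}.
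\end{proof}

Item (ii) is an equality for ReLU, affinely independent inputs, and $E=\R^m$. In that case the constraints act on each row of $U$ separately. Thus $\dim\nul_E=\sum_i(D-X_i)_+$ almost surely, where $X_i\sim\Bin(n,\frac12)$ counts the neurons active at $x_i$. For orthogonal inputs the $X_i$ are independent, so a term of order $\ln m$ in the required width is unavoidable.

\begin{cor}\label{cor:random}
Let $\sigma$ be ReLU, let $\eps>0$, and let the inputs be uniformly distributed on a sphere about the origin, independently of each other and of the weights. Consider a limit in which $m/d\to\infty$, $m/d^2\to0$, and $D/\ln m\to\infty$. If $n(d+1)\ge(1+\eps)mD$, then $\mathcal G$ is invertible with probability tending to one. If $n(d+1)<mD$, then $\mathcal G$ is singular.
\end{cor}

\begin{proof}
We use two known facts about the matrix $\Sigma$ of Proposition~\ref{prop:relu} in this limit. First, $\frac dm\op{\Sigma}\to1$ in probability (cf.\ \cite[Theorem~4.6.1]{Ve}). Second, $\op{\Sigma\circ\Sigma-\E[\Sigma\circ\Sigma]}\to0$ in probability (cf.\ Bandeira et al.~\cite{BMMP}). Since $\E[\Sigma\circ\Sigma]=(1-\frac1d)I+\frac1d\one\one^\top$, Proposition~\ref{prop:relu}(iii) shows that $\frac m{d+1}\beta(\R^m)\to1$ in probability. The first claim follows from Theorem~\ref{thm:rank}(iii), applied conditionally on the inputs. The second follows from \eqref{eq:count} with $V=\R^m$.
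\end{proof}

\subsection{Lower bounds for eigenvalues after deletion of neurons}\label{sub:eigen}

In this subsection we fix a subspace $E$ of dimension $r$ with $\beta=\beta(E)>0$. We identify $E$ isometrically with $\R^r$ and restrict $B$ and the $B_k$ to it. Let $\mathcal B$ be the finite set of matrices $M$ with $p_M=\P(B=M)>0$. The proof of the next lemma follows the finiteness argument for Brascamp--Lieb constants in \cite{BCCT}.

\begin{lemma}\label{lem:bl}
There exists $C_0\ge0$ such that all positive semidefinite $Q\in\R^{r\times r}$ satisfy
\[
\E[\ln\det(I+BQB^\top)]\ge\beta\ln\det(I+Q)-C_0 .
\]
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_r$ be an orthonormal basis. For $M\in\mathcal B$ let $J_M$ be the set of all $j$ such that $Mv_j$ is not in the span of $Mv_1,\dots,Mv_{j-1}$. Then for every $l\le r$
\begin{equation}\label{eq:flag}
\sum_{M\in\mathcal B}p_M\,\#(J_M\cap\{1,\dots,l\})
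=\varrho(\operatorname{span}\{v_1,\dots,v_l\})\ge\beta l .
\end{equation}
The vectors $(Mv_j)_{j\in J_M}$ are linearly independent. With the sets $J_M$ kept fixed, their Gram matrices stay uniformly positive definite for all nearby bases. The orthogonal group is compact, so there is $h\in(0,1]$ with the following property. Every orthonormal basis admits sets $J_M$ for which the left side of \eqref{eq:flag} is at least $\beta l$ for all $l$ and the Gram matrix of each family $(Mv_j)_{j\in J_M}$ dominates $hI$.

Now write $Q=\sum_jq_jv_jv_j^\top$ with $q_1\ge\dots\ge q_r\ge0$ and an orthonormal basis, and choose such sets. Let $\xi_j=\ln(1+q_j)$ and $\xi_{r+1}=0$. Dropping the terms with $j\notin J_M$ from $Q$ and using $\det(I+PP^\top)=\det(I+P^\top P)$, we get
\[
\ln\det(I+MQM^\top)\ge\sum_{j\in J_M}\ln(1+hq_j)
\ge r\ln h+\sum_{l=1}^r(\xi_l-\xi_{l+1})\,\#(J_M\cap\{1,\dots,l\}).
\]
Averaging over $M$ gives the claim with $C_0=-r\ln h$, since $\xi_l\ge\xi_{l+1}$ and $\sum_ll(\xi_l-\xi_{l+1})=\ln\det(I+Q)$.
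\end{proof}

\begin{prop}\label{prop:eigen}
For every $\eps>0$ there exist $\delta,\tau,c,C>0$, independent of $n$ and $D$, with the following property. If $\beta n\ge(1+\eps)D$, then with probability at least $1-Ce^{-cn}$ we have $\op{A}\le5$ and
\[
\sum_{k\in S}|B_kUa_k|^2\ge\tau\|U\|^2
\]
for all $U\in E^D$ and all $S\subseteq\{1,\dots,n\}$ with $\#S\ge(1-\delta)n$.
\end{prop}

\begin{proof}
The constants $C_1,C_2,C_3$ below do not depend on $n$, $D$, $S$, or $\tau$. Since $D\le n$, \eqref{eq:gauss} gives $\P(\op{A}>5)\le e^{-n/2}$. Let
\[
\zeta=\frac{\eps}{4(1+\eps)},\qquad
\delta=\frac\zeta2\min_{M\in\mathcal B}p_M,\qquad
s=\lceil\zeta\beta n\rceil .
\]
By enlarging $C$ we may assume $\zeta\beta n\ge r+2$. As $D\le(1-4\zeta)\beta n$, we then have
\begin{equation}\label{eq:room}
D+r+2s\le(1-\zeta)\beta n .
\end{equation}
By Lemma~\ref{lem:chernoff}, outside an event of exponentially small probability every $M\in\mathcal B$ occurs at least $(p_M-\delta)n$ times among $B_1,\dots,B_n$. We condition on such $B_1,\dots,B_n$ and fix $S$ with $\#S\ge(1-\delta)n$. Then every $M$ occurs at least $(1-\zeta)p_Mn$ times with index in $S$. Lemma~\ref{lem:bl} and \eqref{eq:room} give, for all $Q\succeq0$,
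\begin{equation}\label{eq:product}
\prod_{k\in S}\det(I+B_kQB_k^\top)\ge e^{-C_0n}\det(I+Q)^{D+r+2s}.
\end{equation}

The vectors $g_k=\sqrt{n/2}\,a_k$ are standard normal. Let $H$ be the symmetric operator on $\R^{r\times D}$ with $\ip{U}{HU}=\sum_{k\in S}|B_kUg_k|^2$, and let
\[
\mathcal I=\int_{\R^{r\times D}}\|U\|^{2s}e^{-\ip{U}{HU}/2}\,dU .
\]
We first bound the mean of $\mathcal I$. Note that $\E e^{-|Pg_k|^2/2}=\det(I+PP^\top)^{-1/2}$ for every matrix $P$ with $D$ columns, and that $\|U\|^2\le\det(I+UU^\top)$. Hence \eqref{eq:product} yields
\[
\E\,\mathcal I\le e^{C_0n}\int\det(I+UU^\top)^{-(D+r)/2}\,dU
=e^{C_0n}\pi^{rD/2}\prod_{j=1}^r\frac{\Gamma(j/2)}{\Gamma((D+j)/2)}
\le e^{C_0n}\Bigl(\frac{C_1}D\Bigr)^{rD/2}.
\]
The equality is the normalization of the matrix variate $t$-distribution with one degree of freedom (cf.\ \cite[Section~4.2]{GN}), and the last step is Stirling's formula.

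Next we bound $\mathcal I$ from below. If $H$ is singular, then $\mathcal I=\infty$. Otherwise we bound $\|U\|$ from below by the absolute value of the component of $U$ along an eigenvector for $\lambda_{\min}(H)$. The $2s$-th moment of a standard normal variable is at least $s!$, so
\[
\mathcal I\ge(2\pi)^{rD/2}(\det H)^{-1/2}\lambda_{\min}(H)^{-s}\,s! .
\]
If $\op{A}\le5$, then $\op{H}\le C_2n$ and thus $\det H\le(C_2n)^{rD}$. Markov's inequality, $D\le n$, $(n/D)^D\le e^n$, and $s!\ge(s/e)^s$ therefore give
\[
\P\Bigl(\lambda_{\min}(H)\le\frac{\tau n}2,\ \op{A}\le5\Bigr)
\le e^{C_0n}\Bigl(\frac{C_1C_2n}{D}\Bigr)^{rD/2}\frac{(\tau n/2)^s}{s!}
\le e^{C_3n}\Bigl(\frac{2\tau}{\zeta\beta}\Bigr)^{s}.
\]
Since $s\ge\zeta\beta n$, the right side is at most $4^{-n}$ for a sufficiently small constant $\tau$. A union bound over at most $2^n$ sets $S$ finishes the proof.
\end{proof}

\section{Error analysis for GD at widths proportional to the output dimension}\label{sec:error}

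We first estimate the effect of a single neuron which may cross kinks arbitrarily often (Lemma~\ref{lem:neuron}). This leads to a pathwise convergence result (Proposition~\ref{prop:pathwise}) and to the two sides of the threshold for GD (Theorems~\ref{thm:above} and~\ref{thm:below}). The last subsection treats uncentered networks.

\subsection{Analysis of a single neuron over a block of steps}

A step across a kink can increase the risk to first order in the learning rate. The next lemma shows that this effect is negligible on average over sufficiently many steps.

\begin{lemma}\label{lem:neuron}
For every $\alpha>0$ there exist $T\in\N$ and $C_*>0$, depending only on $\alpha$, $Z$, $\sigma$, and $\sigma'$, with the following property. If $u_0,\dots,u_T,q_0,\dots,q_{T-1}\in\R^m$ satisfy $u_{s+1}=u_s-Z^\top Z\der(u_s)q_s$ for all $s<T$, then
\[
\ip{q_0}{\sigma(u_T)-\sigma(u_0)}\le\alpha T|q_0|^2+C_*\sum_{s<T}|q_s-q_0|^2 .
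\]
\end{lemma}

\begin{proof}
Let $\omega=\max_s|q_s-q_0|$. If $\omega>|q_0|/T$, the left side is at most
\[
|q_0|\,\ell^2\op{Z}^2\,T(|q_0|+\omega)\le\ell^2\op{Z}^2T^2(T+1)\,\omega^2 .
\]
It thus suffices to find $T$ such that the left side is at most $\alpha T|q_0|^2$ whenever $\omega\le|q_0|/T$. Suppose that there is a counterexample for every $T$. It has $q_0\ne0$. We rescale it by $h=T|q_0|$ as follows.

Let $v^T\colon[0,1]\to\R^m$ interpolate the values $v^T(s/T)=(u_s-u_0)/h$ linearly, and let
\[
g^T(x)=\der(u_{\lfloor Tx\rfloor}),\qquad
\sigma_i^T(y)=\frac{\sigma(u_{0,i}+hy)-\sigma(u_{0,i})}{h}.
\]
Then $\dot v^T(x)=-Z^\top Zg^T(x)q_{\lfloor Tx\rfloor}/|q_0|$ almost everywhere. The functions $v^T$ and $\sigma_i^T$ vanish at zero and are uniformly Lipschitz, and $g^T$ is uniformly bounded. Along a subsequence we therefore have $q_0/|q_0|\to q$, $v^T\to v$ uniformly, $\sigma_i^T\to\sigma_i$ locally uniformly, and $g^T\to g=\diag(g_i)$ weakly in $L^2$. We may also assume that each rescaled kink $(\kappa-u_{0,i})/h$, $\kappa\in\mathcal K$, converges in $[-\infty,\infty]$. Let $\mathcal K_i$ be the set of the finite limits. Since $\omega/|q_0|\to0$, we obtain $\dot v=-Z^\top Zgq$ almost everywhere.

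On a compact interval disjoint from $\mathcal K_i$, the function $\sigma_i^T$ is eventually affine with a slope that no longer depends on $T$. Hence $g_i=\sigma_i'(v_i)$ almost everywhere on $\{v_i\notin\mathcal K_i\}$. On $\{v_i\in\mathcal K_i\}$, the Lipschitz functions $v_i$ and $\sigma_i\circ v_i$ take finitely many values, so their derivatives vanish almost everywhere on this set. Thus $(\sigma_i\circ v_i)'=g_i\dot v_i$ almost everywhere on $[0,1]$. It follows that
\[
\alpha\le\lim\frac{\ip{q_0}{\sigma(u_T)-\sigma(u_0)}}{T|q_0|^2}
=\bigl\langle q,(\sigma_i(v_i(1)))_i\bigr\rangle
=-\int_0^1|Zg(x)q|^2\,dx\le0,
\]
which is a contradiction.
\end{proof}

\subsection{Pathwise error analysis}

For $S\subseteq\{1,\dots,n\}$ define a symmetric operator on $\R^{m\times D}$ by
\[
\mathcal H_SU=\one\one^\top U+\sum_{k\in S}B_k^\top B_kUa_ka_k^\top,
\qquad\text{so that}\qquad
\ip{U}{\mathcal H_SU}=|U^\top\one|^2+\sum_{k\in S}|B_kUa_k|^2 .
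\]
Let $L>0$ satisfy $L^2\ge m+\ell^2\op{Z}^2\op{A}^2$. From $\sum_k|Ua_k|^2\le\op{A}^2\|U\|^2$, from \eqref{eq:gd}, and from the Lipschitz continuity of $\sigma$ we get
\begin{equation}\label{eq:lipschitz}
\op{\mathcal H_S}\le L^2,\qquad
|\theta(t+1)-\theta(t)|\le L\eta\|R(t)\|,\qquad
\|F(\theta)-F(\tilde\theta)\|\le L|\theta-\tilde\theta| .
\end{equation}

\begin{prop}\label{prop:pathwise}
For all $\lambda,\delta,\rho>0$ there exist $\eta_0,c_0>0$, independent of $n$ and $D$, with the following property. Suppose that $\op{A}\le5$, that $\mathcal H_S\succeq\lambda I$ whenever $\#S\ge(1-\delta)n$, and that at most $\delta n/2$ neurons are $\rho$-close. If $\eta\le\eta_0$ and $\|R(0)\|\le c_0\sqrt n$, then
\begin{equation}\label{eq:decay}
\|R(t)\|^2\le2e^{-\eta\lambda t}\|R(0)\|^2\qquad\text{for all }t\in\N_0 .
\end{equation}
\end{prop}

\begin{proof}
Let $L^2=m+25\ell^2\op{Z}^2$, and note that $\lambda\le L^2$. Take $T$ and $C_*$ from Lemma~\ref{lem:neuron} with $\alpha=\lambda/100$. Let
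\[
c_0=\frac{\lambda\rho\sqrt{\delta/2}}{6L\op{Z}},
\]
and assume $\eta\le1/(8L^2T)$. By \eqref{eq:lipschitz}, for all $t$ and all $s\le T$,
\begin{equation}\label{eq:block}
\|R(t+s)-R(t)\|\le\bigl((1+L^2\eta)^T-1\bigr)\|R(t)\|
\le2L^2T\eta\|R(t)\|\le\tfrac14\|R(t)\| .
\end{equation}
We prove by induction that
\begin{equation}\label{eq:induction}
\|R(t)\|^2\le e^{-\eta\lambda t}\|R(0)\|^2\qquad\text{for all multiples $t$ of $T$}.
\end{equation}
Suppose that this holds up to a multiple $t$ of $T$. By \eqref{eq:block} and $\frac{25}{16}e^{1/8}\le2$, the bound \eqref{eq:decay} then holds up to time $t+T$. In particular, \eqref{eq:induction} implies the proposition.

Let $l_k=\sum_{s<t+T}|\theta_k(s+1)-\theta_k(s)|$. Minkowski's inequality and \eqref{eq:lipschitz} give
\[
\Bigl(\sum_kl_k^2\Bigr)^{1/2}\le L\eta\sum_{s<t+T}\|R(s)\|
\le\frac{\sqrt2L\eta\|R(0)\|}{1-e^{-\eta\lambda/2}}
\le\frac{6L}{\lambda}\|R(0)\|\le\frac{\rho\sqrt{\delta n/2}}{\op{Z}} .
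\]
So at most $\delta n/2$ neurons have $\op{Z}l_k>\rho$. Let $S$ consist of the neurons which are neither of this kind nor $\rho$-close. Then $\#S\ge(1-\delta)n$. Write $u_k(s)=Z^\top\theta_k(s)$. For $k\in S$, each coordinate of $u_k(s)$ stays in one component of $\R\setminus\mathcal K$ up to time $t+T$. Hence \eqref{eq:gd} gives the identity
\[
R(t+T)-R(t)=-\eta\sum_{s<T}\mathcal H_SR(t+s)
+\sum_{k\notin S}\bigl(\sigma(u_k(t+T))-\sigma(u_k(t))\bigr)a_k^\top .
\]
Take the inner product with $R(t)$. By \eqref{eq:lipschitz} and \eqref{eq:block}, the first term contributes at most $-\eta T(\lambda-2L^4T\eta)\|R(t)\|^2$. For the second term we apply Lemma~\ref{lem:neuron} to each $k\notin S$, with $q_s=\eta R(t+s)a_k$. Its contribution is at most
\begin{multline*}
\eta\sum_{k\notin S}\Bigl(\alpha T|R(t)a_k|^2+C_*\sum_{s<T}|(R(t+s)-R(t))a_k|^2\Bigr)\\
\le\eta T\Bigl(\frac\lambda4+25C_*(2L^2T\eta)^2\Bigr)\|R(t)\|^2 .
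\end{multline*}
Expanding the square and using \eqref{eq:block} once more, we obtain
\[
\|R(t+T)\|^2\le\bigl(1-\tfrac32\eta\lambda T+C\eta^2\bigr)\|R(t)\|^2
\]
with $C$ depending only on $L$, $T$, and $C_*$. For $\eta\le\lambda T/(2C)$ the factor is at most $e^{-\eta\lambda T}$. This closes the induction.
\end{proof}

\subsection{Probabilistic error analysis on both sides of the threshold}

In this subsection we assume $\beta_0=\beta(\one^\perp)>0$. Constants may depend on $\eps$, the inputs, and the activation, but not on $n$, $D$, $\gamma$, or the labels.

\begin{theorem}\label{thm:above}
For every $\eps>0$ there exist $c,C>0$ with the following property. If $\beta_0n\ge(1+\eps)D$, then with probability at least $1-Ce^{-cn}$ it holds for all $\gamma\le c$, all $Y$ with $\loss(\theta(0))\le cn$, and all $t\in\N_0$ that
\[
\loss(\theta(t))\le2e^{-c\gamma t}\loss(\theta(0)).
\]
\end{theorem}

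\begin{proof}
Work on the event of Proposition~\ref{prop:eigen} for $E=\one^\perp$, and let $L^2=m+25\ell^2\op{Z}^2$. Let $\#S\ge(1-\delta)n$, $U\in\R^{m\times D}$, and $h=\ip{U}{\mathcal H_SU}^{1/2}$. Write $U=U_0+U_1$ with $U_1=\frac1m\one\one^\top U$. Then $U_0\in E^D$ and $\|U_1\|\le h$, and the triangle inequality gives
\[
\sqrt\tau\|U_0\|\le\ip{U_0}{\mathcal H_SU_0}^{1/2}\le h+L\|U_1\|\le(1+L)h .
\]
Hence $\mathcal H_S\succeq\lambda I$ with $\lambda=(1+(1+L)^2/\tau)^{-1}$.

Choose $\rho$ such that a neuron is $\rho$-close with probability at most $\delta/4$. By Lemma~\ref{lem:chernoff}, the probability that more than $\delta n/2$ neurons are $\rho$-close is exponentially small in $n$. None of these events involves $Y$ or $\gamma$, so Proposition~\ref{prop:pathwise} gives the claim.
\end{proof}

Below the threshold some condition on the labels is needed, since a shift common to all labels is absorbed by the output bias.

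\begin{theorem}\label{thm:below}
For every $\eps\in(0,1)$ there exist $c,C>0$ with the following property. Let $\beta_0n\le(1-\eps)D$ and $Y=F(\theta(0))+\Delta$, where $\Delta\in\R^{m\times D}\setminus\{0\}$ is deterministic and satisfies $|\Delta^\top v|\ge\eps\|\Delta\||v|$ for all $v\in\one^\perp$. Then with probability at least $1-Ce^{-cD}$
\begin{enumerate}[(i)]
\item all $\theta$ with $|\theta-\theta(0)|\le c\sqrt D$ satisfy $\loss(\theta)\ge c\,\loss(\theta(0))$, and
\item all $\gamma$ and $t$ with $\loss(\theta(t))<c\,\loss(\theta(0))$ satisfy $\gamma\sum_{s<t}\sqrt{\loss(\theta(s))}\ge c\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $D$ is large. Let $E=\one^\perp$, let $V$ attain $\beta(E)$, and let $\delta\in(0,\eps/(4m)]$ be a constant to be fixed below. Choose $\rho$ such that a neuron is $\rho$-close with probability at most $\beta_0\delta/4$, and note that $n\le D/\beta_0$. By Lemma~\ref{lem:chernoff}, outside an event of probability exponentially small in $D$, at most $\delta D/2$ neurons are $\rho$-close and
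\[
\textstyle\sum_k\dim B_kV\le(1-\eps/2)D\dim V .
\]
We condition on such $w_1,\dots,w_n$. Then \eqref{eq:count} gives $\dim\nul_E\ge\eps D/2$ for every $A$. For $J\subseteq\{1,\dots,n\}$ with $\#J\le\delta D$ let $\Pi_J$ be the orthogonal projection onto
\[
\nul_{E,J}=\{U\in\nul_E\colon Ua_k=0\text{ for all }k\in J\}.
\]
This space has dimension at least $\eps D/2-m\delta D\ge\eps D/4$.

Let $|\theta-\theta(0)|\le\rho\sqrt{\delta D/2}/\op{Z}$. At most $\delta D/2$ neurons have $\op{Z}|\theta_k-\theta_k(0)|>\rho$. So there is a set $J$ with $\#J\le\delta D$ such that
\[
\sigma(Z^\top\theta_k)-\sigma(Z^\top\theta_k(0))=B_k^\top(\theta_k-\theta_k(0))
\qquad\text{for all }k\notin J .
\]
Therefore $F(\theta)-F(\theta(0))$ is orthogonal to $\nul_{E,J}$, and
\begin{equation}\label{eq:projection}
\|F(\theta)-Y\|\ge\|\Pi_J\Delta\| .
\end{equation}

Fix $J$, and let $O$ be Haar distributed on $SO(D)$ and independent of $A$. The matrix $OA$ has the same law as $A$, and replacing $A$ by $OA$ replaces $\nul_{E,J}$ by $\nul_{E,J}O^\top$. Thus $\|\Pi_J\Delta\|$ has the same law as $\varphi(O)=\|\Pi_J(\Delta O)\|$. Condition on $A$. For $U\in E^D$ with $\|U\|=1$ we have
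\[
\E\ip{U}{\Delta O}^2=\|\Delta^\top U\|^2/D\ge\eps^2\|\Delta\|^2/D .
\]
Summing over an orthonormal basis of $\nul_{E,J}$ gives $\E\varphi^2\ge\eps^3\|\Delta\|^2/4$.

The function $\varphi$ is $\|\Delta\|$-Lipschitz in the Frobenius norm. Concentration of measure on $SO(D)$ (cf.\ \cite[Theorem~5.17]{Me}) gives $\P(|\varphi-\E\varphi|\ge x\|\Delta\|)\le2e^{-c'Dx^2}$ for $D\ge3$, with a universal $c'>0$. In particular, $\varphi$ has variance $O(\|\Delta\|^2/D)$, so $\E\varphi\ge\eps^{3/2}\|\Delta\|/3$ for large $D$. Hence
\[
\P\bigl(\|\Pi_J\Delta\|\le\eps^{3/2}\|\Delta\|/4\bigr)\le2e^{-c_1D}
\]
with $c_1>0$ independent of $\delta$. There are at most $(e/(\beta_0\delta))^{\delta D}$ sets $J$, and we fix $\delta$ so small that this is at most $e^{c_1D/2}$. A union bound and \eqref{eq:projection} prove (i).

By \eqref{eq:gauss} and $n\le D/\beta_0$, with probability at least $1-e^{-D/2}$ we may take $L=C_1\sqrt{D/n}$ in \eqref{eq:lipschitz} for a constant $C_1$. At a time $t$ as in (ii), item (i) gives
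\[
c\sqrt D<|\theta(t)-\theta(0)|\le C_1\sqrt{D/n}\;\eta\textstyle\sum_{s<t}\|R(s)\| .
\]
This proves (ii) after decreasing $c$.
\end{proof}

If the rows of $\Delta$ are distinct unit coordinate vectors, then $|\Delta^\top v|=m^{-1/2}\|\Delta\||v|$ for all $v$. Theorem~\ref{thm:below} with $\min\{\eps,m^{-1/2}\}$ in place of $\eps$ thus gives item (iii) of Theorem~\ref{thm:intro}.

\subsection{Probabilistic error analysis for uncentered networks}

We finish with labels that do not depend on the initialization, as in \cite{JK}.

\begin{cor}\label{cor:uncentered}
Assume $\beta(\one^\perp)>0$, and let $K>0$. There exist $c,C>0$ such that the following hold for all $n,D$ and all deterministic $Y\in[-K,K]^{m\times D}$.
\begin{enumerate}[(i)]
\item If $n\ge CD$, then with probability at least $1-Ce^{-cn}$ we have $\loss(\theta(t))\le2e^{-c\gamma t}\loss(\theta(0))$ for all $\gamma\le c$ and $t\in\N_0$.
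\item If $n<D$ and two rows of $Y$ differ, then almost surely $\inf_\theta\loss(\theta)>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Given $w_1,\dots,w_n$, the $i$-th row of $F(\theta(0))$ has law $N(0,v_iI_D)$ with $v_i=\frac2n\sum_k\sigma(\ip{w_k}{x_i})^2$. Since $|\sigma(u)|\le|\sigma(0)|+\ell|u|$, \eqref{eq:gauss} gives a constant $C_1$ such that $\max_iv_i\le C_1^2$ with probability at least $1-me^{-n/2}$. By \eqref{eq:gauss} again, for every $\alpha\in(0,1)$ we have
\[
\sqrt{\loss(\theta(0))}\le C_1\bigl(\sqrt D+1+\alpha\sqrt n\bigr)+K\sqrt D
\]
with probability at least $1-2me^{-\alpha^2n/2}$. If $\alpha$ is small and $C$ is large, the hypotheses of Theorem~\ref{thm:above} with $\eps=1$ are then met. This proves (i).

For (ii), every difference of two rows of $F(\theta)$ lies in the span of $a_1,\dots,a_n$. If $n<D$, this span almost surely misses any given nonzero vector.
\end{proof}

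The last result shows that the smallness condition on the initial risk in Theorem~\ref{thm:above} cannot be dropped.

\begin{prop}\label{prop:example}
Let $\sigma$ be ReLU and let $x_1=(1,0)$, $x_2=(0,1)$, $x_3=(-1,-1)$, and $x_4=\frac12x_1+\frac13x_2+\frac16x_3$. Then $\beta(\one^\perp)>\frac12$. However, if $Y$ is deterministic and its rows satisfy $y_4\ne\frac12y_1+\frac13y_2+\frac16y_3$, then
\[
\P\bigl(\inf\nolimits_\theta\loss(\theta)=0\bigr)\le\P\bigl(\Bin(n,\tfrac12)\ge D\bigr).
\]
In particular, if $D\to\infty$ and $n/D$ converges to a point of the interval $(1/\beta(\one^\perp),2)$, then with probability tending to one these labels cannot be fitted at all.
\end{prop}

\begin{proof}
Let $P_w$ be as in the proof of Proposition~\ref{prop:relu}. Since $x_1+x_2+x_3=0$, at most three inputs are active for any $w$. Any three inputs are affinely independent, so $\dim BV=\dim P_wV$ almost surely. As before, $\varrho(V)\ge\frac12\dim V$, and equality forces $V=P_wV\oplus P_{-w}V$ almost surely. Such a subspace $V$ is invariant under every value of $P_w$ that has positive probability. The inputs are pairwise linearly independent, so the projection onto each single coordinate is a difference of two such values. If $V\ne\{0\}$, it therefore contains a coordinate axis and does not lie in $\one^\perp$. This proves $\beta(\one^\perp)>\frac12$.

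By convexity of $\sigma$, the rows $F_i$ of $F(\theta)$ satisfy
\[
\tfrac12F_1+\tfrac13F_2+\tfrac16F_3-F_4\in\operatorname{cone}(a_1,\dots,a_n)
\qquad\text{for every }\theta .
\]
This cone is closed. So $\inf\loss=0$ requires that it contain $y=\frac12y_1+\frac13y_2+\frac16y_3-y_4\ne0$, and then the convex hull of $-y,a_1,\dots,a_n$ contains the origin. By rotation invariance, the probability of the last event is unchanged if $-y$ is replaced by an independent copy of $a_1$. By Wendel's theorem~\cite{We}, the convex hull of $n+1$ independent isotropic Gaussian vectors in $\R^D$ contains the origin with probability $1-2^{-n}\sum_{j<D}\binom nj=\P(\Bin(n,\frac12)\ge D)$.
\end{proof}

\end{document}
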